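# On the Worst Case Burn-in of the Deterministic Scan Gibbs Sampler on Smooth Regions

Claude

*Autonomous unpublished manuscript*

### SUMMARY

We determine how long a deterministic scan Gibbs sampler can be delayed by a smooth boundary. The target is a Lipschitz density, bounded away from zero, on a bounded connected region with $C^{1,\alpha}$ boundary in $p\ge3$ dimensions. From an initial density at most $\beta$ times the target, the usual cyclic sampler reaches any fixed total variation accuracy within
$$(1-2/p)\log_{1+\alpha}\log\beta+O(1)$$
sweeps. The last term depends on the target and the accuracy, but not on $\beta$. For every such $p$ and every $0<\alpha\le1$, a uniform distribution attains this bound up to the additive constant. Matching bounds are obtained for every periodic updating schedule. For the cyclic sampler and $\alpha=1$, the extremal region can be given a non-singular algebraic boundary.

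*Keywords:* BURN-IN; DETERMINISTIC SCAN; GIBBS SAMPLER; MARKOV CHAIN; UNIFORM ERGODICITY

### 1. INTRODUCTION

Roberts and Polson (1994, corollary 2) proved uniform geometric convergence of the Gibbs sampler on a bounded region, in $L^1$ and in $L^\infty$. Besides conditions on the density and on communication, they required a bounded and equicontinuous transition kernel. Their remark 1 observes that the kernel can be unbounded at the boundary, even at points where a single co-ordinate is extremal and mixing appears to be fast. This paper finds the exact worst case cost of replacing the kernel conditions by smoothness of the boundary. The worst regions are built from local extrema of just this kind.

The main results are theorem 1, an upper bound for all $C^{1,\alpha}$ regions and all Lipschitz densities bounded away from zero, and theorem 2, a lower bound which matches it to within a bounded number of updates. Both cover all periodic schedules in dimension $p\ge3$. On non-singular algebraic regions the upper bound extends to fixed starting values (corollary 1). The examples also show that convergence in supremum norm can fail from almost every starting value (corollary 2).

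The closest earlier result is that of Roberts and Rosenthal (1998), who proved that the random scan sampler for the uniform distribution on a region with $C^2$ boundary is uniformly ergodic. For irregular regions convergence can be arbitrarily slow (Bélisle, 1998). Spectral gaps pass from random to deterministic scans (Chlebicka *et al.*, 2023), so these results give a burn-in of order $\log\beta$ on smooth regions. Narayanan *et al.* (2022) obtained order $\log\beta$ for the random scan on convex bodies, and Ascolani *et al.* (2024) obtained order $\log\log\beta$ for the random scan with smooth strongly log-concave targets. The last two papers also control the dependence on dimension, as do the comparisons of scans by He *et al.* (2016) and Gaitonde and Mossel (2024). Here the target is fixed and no convexity is assumed.

For the upper bound we approximate the law of the sampler by mixtures of uniform distributions on boxes, and follow the growth of their sides. Dyadic decompositions were used differently by Narayanan *et al.* (2022), and following a random set on which a chain is conditionally uniform is an idea of Diaconis and Fill (1990). For the lower bound we arrange that, whenever the sampler is about to make a long move away from the boundary, the preceding update carries it to another boundary point.

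We now describe the sampler. A *schedule* is a sequence $i_1,i_2,\dots$ of period $\omega$ which takes every value in $\{1,\dots,p\}$ and has $i_n\ne i_{n+1}$. Update $n$ produces $X_n$ from $X_{n-1}$ by redrawing co-ordinate $i_n$ from its conditional distribution under the target $\pi$. Let $\mu_n$ be the law of $X_n$. The *cyclic* schedule repeats $1,\dots,p$, and $K(\theta,\phi)$ denotes the transition density of one such sweep.

For $p\ge3$ the appropriate unit of time is as follows. Put $n_0=1$ and
$$n_{r+1}=\min\{n:\ i_{n_r},\dots,i_n,i_{n+1}\text{ include all $p$ co-ordinates}\}.$$
*Round* $r$ consists of the updates $n_r\le n<n_{r+1}$, and $r(n)$ is the round containing update $n$. Thus a round, together with the two updates after it, visits every co-ordinate. Each round has between $p-2$ and $\omega-2$ updates. We shall show that the worst case burn-in is
$$T(\beta)=\log_\lambda\log\beta,\qquad\lambda=1+\alpha,$$
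rounds, up to an additive constant.

### 2. LEAVING THE BOUNDARY

Let $0<\alpha\le1$. A $C^{1,\alpha}$ *region* is a bounded connected open set $R\subset\mathbf R^p$ which, near each boundary point and after a rotation, is the set above the graph of a function with $\alpha$-Hölder gradient. Throughout, $R$ is such a region, and $\pi$ is a probability density on $R$ which is Lipschitz and bounded away from zero.

Write $\delta(x)$ for the distance from $x$ to the complement of $R$, and $\nu(z)$ for the inward unit normal at $z\in\partial R$. There are constants $A,\epsilon_0>0$ such that
$$|w-z|\le\epsilon_0\ \text{ and }\ \nu(z)\cdot(w-z)>A|w-z|^\lambda\quad\Longrightarrow\quad w\in R,\tag{2.1}$$
$$\pi\{x:\delta(x)\le t\}\le At.\tag{2.2}$$
The constants $c,C>0$ and $0<\rho<1$ may change from line to line. They depend only on $R$, $\pi$, $\alpha$ and the schedule. The norm $\|\cdot\|_1$ is total variation, scaled to agree with the $L^1$-norm of densities.

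For $\eta>0$ let $D=\{\delta\ge\eta\}$ and $D'=\{\delta\ge\eta/2\}$. Call a line *central* if it meets $D$. Part (c) of the first lemma follows the arguments of Roberts and Rosenthal (1998) and Chlebicka *et al.* (2023).

*Lemma 1.* For a suitable $\eta>0$ the following hold.

(a) If $|x-z|\le\eta$, $z\in\partial R$ and $|\nu_i(z)|\ge p^{-1/2}$, then the line through $x$ in direction $e_i$ is central. In particular, every point of $R$ lies on a central co-ordinate line.

(b) Some iterate of $K$ is positive on $R\times R$.

(c) If $g\le b$ is a subprobability density on $R$, and $g_j$ is its image under $j$ consecutive updates, then $\|g_j-\pi\int g\|_1\le Cb\rho^j$.

*Proof.*

(a) Choose $0<s\le\epsilon_0/2$ with $s/(2\sqrt p)>A(2s)^\lambda$, and put $\eta=s/(4\sqrt p)$. By (2.1), the ball of radius $2\eta$ about one of $z\pm se_i$ lies in $R$. Hence one of $x\pm se_i$ lies in $D$.

(b) The set $D'$ lies in a compact connected subset of $R$. On a neighbourhood of that subset, $K(\theta,\phi)\ge c$ whenever $|\theta-\phi|\le c$. Chaining these bounds gives $K^{(N)}\ge c$ on $D'\times D'$ for some $N$.

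If $\theta\in R$ and $\theta'\in D$ lie on a common co-ordinate line, both $K(\theta,\cdot)$ and $K(\cdot,\theta)$ are positive near $\theta'$, because all the intermediate points of the sweep lie in $R$. By (a), $K^{(N+2)}>0$ on $R\times R$.

(c) The update of co-ordinate $i$ acts on $L^2(\pi)$ as an orthogonal projection $\Pi_i$. Let $\bar\Pi=p^{-1}\sum\Pi_i$. By (a), $\bar\Pi(x,D')\ge c$ for all $x\in R$. Also, as kernels, $\bar\Pi^p\ge p^{-p}K$. Hence $\bar\Pi^{1+pN}$ has a minorization on all of $R$, and $\bar\Pi^n$ converges geometrically to the projection on constants as an operator on $L^\infty$. By duality and interpolation this also holds on $L^2(\pi)$. Since $\bar\Pi$ is self-adjoint, it follows that
$$\sum_i\|u-\Pi_iu\|^2=p\langle u,u-\bar\Pi u\rangle\ge c\|u\|^2$$
for all $u\in L^2(\pi)$ with mean 0.

Let $u=u_0,u_1,\dots,u_\omega$ be the successive images of $u$ under $\omega$ consecutive updates. The range of each $\Pi_i$ contains one of them, so
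$$\|u-\Pi_iu\|^2\le\omega\sum_{l=1}^\omega\|u_{l-1}-u_l\|^2=\omega(\|u\|^2-\|u_\omega\|^2).$$
Thus $\|u_\omega\|\le\rho\|u\|$. Apply this repeatedly to $u=g/\pi-\int g$. $\square$

Fix this $\eta$. Update $n$ is *central* if the line through $X_{n-1}$ in direction $e_{i_n}$ is central. Let $\tau$ be the first $n\ge\omega$ for which $X_{n-\omega+1},\dots,X_n$ all lie in $D'$.

*Lemma 2.* For any initial law,

(a) the law of $X_n$ restricted to $\{\tau=n\}$ has density at most $C$, and

(b) the probability of at least $m$ central updates up to time $\tau$ is at most $C\rho^m$.

*Proof.*

(a) A line meeting $D'$ meets $R$ in a set of length at least $\eta$. Therefore, given $X_{n-\omega}$, the next $\omega$ values drawn have joint density at most $C$ on $\{\tau=n\}$. They range over a bounded set, and $X_n$ consists of $p$ of them.

(b) Suppose that update $n$ is central, and choose a point of $D$ on its line. With conditional probability at least $c$, the state $X_n$ is within $\eta/(2\omega)$ of that point and each of the next $\omega-1$ moves has length at most $\eta/(2\omega)$. In that case $\tau<n+\omega$. Apply this at every $\omega$th central update. $\square$

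*Remark 1.* If $p=2$, lemma 1(a) applied to $X_n$ shows that update $n$ or update $n+1$ is central. Lemmas 1(c) and 2 then give uniform ergodicity. From now on $p\ge3$.

### 3. UPPER BOUND

In a non-convex region the length of a co-ordinate section can change abruptly when the line moves. The following counting argument replaces continuity of the conditional distributions.

A *grid* with sides $a_1,\dots,a_p\le1$ is the partition of $\mathbf R^p$ into cells $\prod_j[k_ja_j,(k_j+1)a_j)$, $k_j\in\mathbf Z$. Put $\bar a=\max a_j$. A cell is *cut* if it meets $R$ without being contained in $R$. Such a cell contains a point of $\partial R$. Given an integer $q\ge4p$ with $2q\bar a\le\epsilon_0$, call a cut cell *regular* if it contains some $z\in\partial R$ with
$$\max_j|\nu_j(z)|a_j>8Aq\bar a^\lambda.\tag{3.1}$$
When co-ordinate $i$ is being updated, the *base* of a box is its projection on the other co-ordinates.

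*Lemma 3.* Suppose that the co-ordinates other than $i$ of a random point of $R$ are uniform on a $q\times\dots\times q$ block of bases of cells. After co-ordinate $i$ is updated, the point lies in a regular cut cell with probability at most $Cq^{-1}\log(2/a_i)$.

*Proof.* For each regular cut cell $Q$, choose $z$ as in (3.1) and an index $j$ attaining the maximum. Let $h$ be that maximum and $s$ the sign of $\nu_j(z)$, and call $(j,s)$ the *type* of $Q$. If $2p\le l\le q$ and $w\in Q+lsa_je_j$, then $|w-z|\le2l\bar a$ and
$$\nu(z)\cdot(w-z)\ge(l-p)h\ge lh/2>A(2l\bar a)^\lambda.$$
By (2.1),
$$Q+lsa_je_j\subset R,\qquad 2p\le l\le q.\tag{3.2}$$

It suffices to treat one type. A *column* consists of all cells with a given base. Suppose that a column has $b>0$ regular cut cells of this type, and $v$ cells contained in $R$. An update along any line of the column lands in those $b$ cells with probability at most $Cb/(b+v)$.

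Suppose first that $j=i$. Split the cells of this type in a column according to their height index modulo $2p$. By (3.2), cells in the same class are more than $q$ places apart. Each is therefore followed, in direction $se_i$, by its own run of $q-2p+1$ cells contained in $R$. Hence $b\le4pv/q$, as required.

Now suppose that $j\ne i$. Split the $q^{p-1}$ columns over the block into $2pq^{p-2}$ progressions with step $2psa_je_j$. In one progression, let $S_u$ be the set of heights of the cells of our type in the $u$th column. By (3.2), the cell at any such height in any later column of the progression is contained in $R$. Thus the sets $S_u$ are disjoint, and in the $u$th column $v\ge|S_1|+\dots+|S_{u-1}|$.

At most $C/a_i$ heights are available. The sum of $b/(b+v)$ along the progression is therefore at most
$$\sum_{u:S_u\ne\emptyset}\frac{|S_u|}{|S_1|+\dots+|S_u|}\le\sum_{1\le l\le C/a_i}\frac1l\le C\log(2/a_i).$$
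Sum over progressions and divide by $q^{p-1}$. $\square$

*Theorem 1.* Let $p\ge3$, let $R$ be a $C^{1,\alpha}$ region, and let $\pi$ be Lipschitz and bounded away from zero on $R$. For every schedule there are $M<\infty$ and $\rho<1$ such that, whenever $\beta\ge e$ and $\mu_0\le\beta\pi$,
$$\|\mu_n-\pi\|_1\le M\rho^{\,r(n)-T(\beta)},\qquad n\ge1.$$

*Proof.* Let $m$ be any sufficiently large integer. We shall show that $\|\mu_n-\pi\|_1\le C\rho^m$ whenever $r(n)\ge T(\beta)+Cm$, with constants independent of $m$ and $\beta$. This implies the theorem.

*Step 1: the grids.* Fix an integer $H\ge(2\omega+4)/\alpha$. For integers $k\ge0$ and $0\le l\le\omega$, put
$$U(k,l)=m\lceil\lambda^k\rceil+(H+2l)(m+k).$$
This increases in both arguments, and
$$m\lambda^k\le U(k,l)\le Cm\lambda^k,\tag{3.3}$$
$$\lambda U(k,0)-U(k+1,\omega)\ge(\alpha H-2\omega-1)(m+k)-C\ge3(m+k)-C.\tag{3.4}$$
By (3.3) there is an integer $L$, independent of $m$ and $k$, with $U(k+L,0)\ge U(k+2,\omega)$.

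For $n\ge\omega$ and an integer $d\ge r(n)$, called the *deadline*, define a grid $\mathcal G(n,d)$ as follows. A co-ordinate whose last update up to time $n$ was at time $n'$ has side
$$2^{-U(d-r(n'),\,n-n')}.$$

Fix $n>\omega$ and $d\ge r(n)$, and write
$$k=d-r(n),\qquad k'=d-r(n-1)\in\{k,k+1\},\qquad q=4^{m+k}.$$
Call $\mathcal G(n,d)$ the *coarse* grid. The *fine* grid is obtained from it by changing the side in direction $i_n$ to $2^{-U(k',0)}$. The two grids have the same bases, and $\mathcal G(n,d+L)$ refines both. In each direction other than $i_n$, the ratio of the side of $\mathcal G(n-1,d)$ to that of $\mathcal G(n,d)$ is a multiple of $q$. Hence the base of a cell of $\mathcal G(n-1,d)$ is a disjoint union of blocks to which lemma 3 applies.

By the definition of rounds, at time $n$ every co-ordinate except possibly $i_{n+1}$ was last updated in round $r(n)$ or $r(n)-1$. Using this at times $n$ and $n-1$ gives the following.

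(i) All coarse sides are at most $2^{-U(k,0)}$. All except possibly that in direction $i_{n+1}$ are at least $2^{-U(k+1,\omega)}$.

(ii) All fine sides lie between $2^{-U(k'+1,\omega)}$ and $2^{-U(k',0)}$.

Call a coarse cut cell *exceptional* if it contains some $z\in\partial R$ with $|\nu_{i_{n+1}}(z)|\ge p^{-1/2}$. Every unit vector has a component of modulus at least $p^{-1/2}$. By (i), (ii) and (3.4), each non-exceptional coarse cut cell and each fine cut cell therefore contains a boundary point at which
$$\max_j|\nu_j|a_j\ge c\,8^{m+k}\bar a^\lambda.$$
For large $m$ all these cells are regular, and the conditions $q\ge4p$ and $2q\bar a\le\epsilon_0$ hold.

*Step 2: an approximating chain.* Given a finite family of disjoint boxes in $R$, a *modified update* is a Gibbs update for the function which equals, on each box, the value of $\pi$ at its centre, and vanishes elsewhere. If the line meets no box, the chain is killed. Since $\pi$ is Lipschitz and bounded below, the true and modified updates from a point can be coupled to disagree with probability at most
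$$\Pr(\text{the true update misses all the boxes})+C\times(\text{longest side of a box}).\tag{3.5}$$

Put $Y_0=X_0$ and $k_0=\lceil T(\beta)\rceil$. For the first $\omega$ steps, let $Y$ make modified updates using those cells of the cubic grid of side $2^{-U(k_0,0)}$ which lie in $R$. Each update chooses a cube by a rule depending only on the current cube, and draws the new co-ordinate uniformly within it. Every co-ordinate is redrawn, so $Y_\omega$ is conditionally uniform on its cube.

At time $\omega$ set $d=r(\omega)+k_0$, and let $B_\omega$ be the cell of $\mathcal G(\omega,d)$ containing $Y_\omega$. This grid refines the cubic grid, so $Y_\omega$ is conditionally uniform on $B_\omega\subset R$.

At a later step $n$, with current deadline $d$, use the family consisting of

- the coarse cells contained in $R$, and
- the fine cells which are contained in $R$ and lie in an exceptional coarse cell.

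If $Y_n$ lands in a box of the second kind, record a *setback* and replace $d$ by $d+L$. In either case let $B_n$ be the cell containing $Y_n$ in $\mathcal G(n,d)$, with the resulting value of $d$. Stop at the first time $\sigma\ge\omega$ at which $r(\sigma)=d$ or $m$ setbacks have occurred. Unless $Y$ is killed, $\sigma\le N$, where $N$ is the last update of round $r(\omega)+k_0+Lm$.

Given the boxes and deadlines up to time $n$, the point $Y_n$ is uniform on $B_n$. Indeed, suppose that this holds at time $n-1$. All boxes used at step $n$ have bases in one grid, so the normalizing constant of the modified update is constant on each base. The conditional density of $Y_n$ is therefore constant on each box of the family, and so on each possible $B_n$.

*Step 3: the coupling error.* Couple $X$ and $Y$ by (3.5) for as long as they agree, counting killing as a disagreement. The probability of a first disagreement at a given step is bounded by the expectation of (3.5) under either chain.

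For the first $\omega$ steps use $X$. Stationarity gives $\mu_n\le\beta\pi$, so by (2.2) these steps contribute at most
$$C\beta\,2^{-U(k_0,0)}\le C4^{-m}.$$

For later steps use $Y$. A point of $R$ outside the boxes of the family lies in a non-exceptional coarse cut cell or in a fine cut cell. These are regular. Lemma 3, applied to both grids, and (3.3) bound the conditional expectation of (3.5), given the previous boxes and deadlines, by
$$Cq^{-1}U(k+1,0)+C2^{-U(k,0)}\le Cm\,4^{-m}2^{-k}.$$
At most $m$ deadlines are used, and under each deadline each value of $k$ occurs for at most $\omega$ steps. The total probability of disagreement is therefore at most $Cm^24^{-m}\le C2^{-m}$.

*Step 4: convergence.* Put $\sigma^*=\sigma$ if the chains agree up to $\sigma$ and $r(\sigma)=d$, and put $\sigma^*=\infty$ otherwise. On $\{\sigma^*=n\}$ all sides of $B_n$ are at least $2^{-U(2,\omega)}$. The law of $X_n$ restricted to this event therefore has density at most $2^{Cm}$. By lemma 2(a), a bound of the same form holds on $\{\zeta=n\}$, where $\zeta=\min(\tau,\sigma^*)$. This is a stopping time for the coupled process.

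If the chains agree at a setback at time $n$, update $n+1$ of $X$ is central, by lemma 1(a). Thus, if $\zeta>N+1$, either the chains have disagreed or $X$ has made $m$ central updates before $\tau$. By step 3 and lemma 2(b), $\Pr(\zeta>N+1)\le C\rho^m$. Lemma 1(c) now gives
$$\|\mu_{N+1+j}-\pi\|_1\le C\rho^m+C2^{Cm}\sum_{n\le N+1}\rho^{N+1+j-n}\le C\rho^m+C2^{Cm}\rho^j.$$
This is at most $C\rho^m$ once $j$ exceeds a sufficiently large fixed multiple of $m$. Since $r(N)\le T(\beta)+Cm$, the proof is complete. $\square$

Call $R$ *algebraic* if it is a bounded connected component of $\{F>0\}$, where $F$ is a polynomial whose gradient does not vanish on $\partial R$. Such a region has an analytic boundary, and we take $\alpha=1$.

*Corollary 1.* If $R$ is algebraic, theorem 1 also holds for every fixed starting value $\theta\in R$, with $\beta=\max\{e,1/\delta(\theta)\}$.

*Proof.* We use the following consequence of the Remez inequality (Borwein and Erdélyi, 1995). If $f\not\equiv0$ is a polynomial of degree at most $d$ on an interval $I$, then $\{x\in I:|f(x)|\le u\}$ has length at most $4|I|(u/\sup_I|f|)^{1/d}$.

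Let $d$ be the degree of $F$. The set $\partial R$ is bounded, and is both open and closed in $\{F=0\}$. Hence $F$ does not vanish identically on any line meeting $\bar R$. By compactness, $\sup|F|\ge c$ on the intersection of each such co-ordinate line with a fixed large cube. Also $0<F\le C\delta$ on $R$, and each section through $x$ has length at least $2\delta(x)$. It follows that
$$\Pr\{\delta(X_n)<u^{2d}\mid X_{n-1}\}\le Cu\quad\text{whenever }\delta(X_{n-1})\ge u.$$

Take $0<\epsilon\le1/\beta$ and apply this $\omega$ times. Outside an event of probability at most $C\epsilon$, the first $\omega$ sections have length at least $\epsilon^C$. As in lemma 2(a), $\mu_\omega$ is then within $C\epsilon$ of a probability law bounded by $\epsilon^{-C}\pi$.

We may suppose that $y=r(n)-T(\beta)$ is large. Taking $\epsilon=\beta^{-y}$ and applying theorem 1 from time $\omega$, we obtain
$$\|\mu_n-\pi\|_1\le Ce^{-y}+C\rho^{\,y-\log_2(Cy)}.$$
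Increasing $M$ and $\rho$ gives the result. $\square$

### 4. LOWER BOUND

Fix a schedule and extend it periodically to all integers. The residue of $n_r$ modulo $\omega$ determines $n_{r+1}-n_r$, so the rounds are eventually periodic. In this section we continue their periodic part backwards, which changes $r(n)$ for only finitely many $n\ge1$.

After update $n$, the sampler will be near a boundary point with normal $\pm e_{j_n}$. The co-ordinate just drawn will differ from that of the boundary point by about $e^{-t_n}$. An integer $\gamma_n\ge0$ will control a logarithmic flattening of the boundary there. For a large parameter $t$, put
$$j_n=i_{n_{r+1}+1},\qquad\gamma_n=n-n_r,\qquad t_n=t\lambda^{-r}\qquad(n_r\le n<n_{r+1}).\tag{4.1}$$
For the cyclic schedule we use instead
$$j_n=i_{n+2},\qquad\gamma_n=0,\qquad t_n=t\lambda^{-n/(p-2)}.\tag{4.2}$$
In both cases $t_n$ is within constant factors of $t\lambda^{-r(n)}$, and the following hold.

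(P1) We have $j_n\notin\{i_n,i_{n+1}\}$. If co-ordinate $j_n$ was last updated before time $n$ at time $n'$, then $t_{n'}=\lambda t_n$.

(P2) Either $t_{n-1}\ge\lambda^{1/p}t_n$, or $t_{n-1}=t_n$, $j_{n-1}=j_n$ and $\gamma_n=\gamma_{n-1}+1$.

Only (P1) for the choice (4.1) needs comment. By minimality of $n_{r+1}$, co-ordinate $j_n$ is not updated at times $n_r,\dots,n_{r+1}$, which include $n_r$ and $n_r+1$. It is updated at one of the times $n_{r-1},\dots,n_r+1$, and hence in round $r-1$.

Let $\omega'$ be a multiple of $\omega$ which is a period of $(j_n,\gamma_n)$. Define $V_n\in\mathbf R^p$ as follows: its $j$th co-ordinate is 10 times the residue modulo $2\omega'$ of the last time, up to $n$, at which $j$ is updated. Then $V_n$ has period $2\omega'$, and $V_n-V_{n-1}$ is a non-zero multiple of $e_{i_n}$. If $2\le n'-n\le\omega'$, then $V_n$ and $V_{n'}$ differ in both of the co-ordinates $i_{n+1}$ and $i_{n+2}$, since the relevant update times differ by a positive number less than $2\omega'$.

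Put
$$Z_n=V_n+\{-1,1\}^p,\qquad\nu_z=s_{i_n}e_{j_n}\quad\text{for }z=V_n+s\in Z_n.$$
Let $\Lambda_n$ be the family of lines in direction $e_{i_n}$ through points of $Z_n$. Write $Z$ for the finite set $\bigcup Z_n$, and $\Lambda$ for the union of all these lines.

By the preceding paragraph, each line of $\Lambda_n$ contains exactly four points of $Z$. Two belong to $Z_{n-1}$. The other two belong to $Z_n$ and carry opposite vectors $\nu_z$. By (P1), every line of $\Lambda$ through $z$ is perpendicular to $\nu_z$. All other lines of $\Lambda$ are at distance at least 2 from $z$, since the points of $Z$ have odd integer co-ordinates.

For small $h>0$, put $\Psi_n(h)=h^{1/\lambda}\{\log(1/h)\}^{\gamma_n}$.

*Lemma 4.* There is a $C^{1,\alpha}$ region $R$, not depending on $t$, with $\bar R\cap\Lambda=Z$ and the following property. For $z\in Z_n$, all sufficiently small $\xi$, and $h=\nu_z\cdot\xi$,
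$$h>0,\ |\xi|\le c\Psi_n(h)\quad\Longrightarrow\quad z+\xi\in R\quad\Longrightarrow\quad h>0,\ |\xi|\le C\Psi_n(h).\tag{4.3}$$
For the cyclic schedule and $\alpha=1$, the region can be chosen to be algebraic.

*Proof.* Put $\Phi_n(x)=x^\lambda\{\log(1/x)\}^{-\lambda\gamma_n}$, with $\Phi_n(0)=0$. Near 0 this is increasing, its inverse is within constant factors of $\Psi_n$, and $\xi\mapsto\Phi_n(|\xi|)$ is $C^{1,\alpha}$.

Take a smooth function $0\le\psi\le1$, equal to 1 near 0 and supported in $|\xi|<1/2$. Define
$$G(z+\xi)=\psi(\xi)\{1+\nu_z\cdot\xi-\Phi_n(|\xi|)\}-1,\qquad z\in Z_n,\ |\xi|<1/2,$$
and $G=-1$ elsewhere. Then $G$ is $C^{1,\alpha}$, smooth off $Z$, and negative on $\Lambda\setminus Z$. Its gradient is non-zero on an open neighbourhood $W$ of $Z$. For a small $\epsilon$, it is positive on each segment $(z,z+\epsilon\nu_z]$.

Since $p\ge3$, the complement of $\Lambda$ is connected. It therefore contains a compact connected set $E$ which includes all the points $z+\epsilon\nu_z$. Choose a smooth $\chi\ge0$, with compact support disjoint from $\Lambda$, which is positive on $E$ and on $\{G=0\}\setminus W$. By Sard's theorem there is a regular value $y>0$ of $-G/\chi$ on $\{\chi>0\}$ so large that $F=G+y\chi$ is positive on $E$.

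The gradient of $F$ is non-zero on $\{F=0\}$. Where $\chi>0$ this follows from the choice of $y$. Where $\chi=0$ we have $\nabla\chi=0$, and the point lies in $W$. Let $R$ be the component of $\{F>0\}$ containing $E$. It is a $C^{1,\alpha}$ region containing the segments above, so near $z$ it is given by $\nu_z\cdot\xi>\Phi_n(|\xi|)$. This proves (4.3). Also $\bar R\cap\Lambda=Z$, because $F=G$ on $\Lambda$.

In the cyclic case with $\alpha=1$, the function $F$ is smooth and equals $\nu_z\cdot\xi-|\xi|^2$ near $z$. Approximate it by a polynomial in the $C^2$-norm on a large ball. A small polynomial correction of fixed degree restores the values and gradients on $Z$. If the approximation is close enough, the resulting polynomial $\tilde F$ satisfies
$$\nu_z\cdot\xi-2|\xi|^2\le\tilde F(z+\xi)\le\nu_z\cdot\xi-|\xi|^2/2$$
on a fixed neighbourhood of each $z$. Within the ball it is negative on $\Lambda\setminus Z$, positive on $E$ and the segments, and has no critical zero. It is also negative on the bounding sphere. The component of $\{\tilde F>0\}$ containing $E$ has the required properties. $\square$

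Let $\pi$ be uniform on $R$, and put $I(u)=[e^{-u-\sqrt u},e^{-u+\sqrt u}]$. Let $S_n$ consist of the points $z+\xi\in R$, with $z\in Z_n$, such that $|\xi_j|\in I(t_{n'})$ for every $j$, where $n'$ is the last time up to $n$ at which $j$ is updated.

*Lemma 5.* If $t_n$ exceeds a suitable constant, then
$$\Pr(X_n\in S_n\mid X_{n-1}=x)\ge1-C/t_n,\qquad x\in S_{n-1}.$$

*Proof.* Write $x=z+\xi$ with $z\in Z_{n-1}$, and put
$$\ell=\Psi_n(|\xi_{j_n}|),\qquad\ell'=\Psi_{n-1}(|\xi_{j_{n-1}}|).$$
By (P1), update $n$ changes neither of these two offsets, and $|\xi_{j_n}|\in I(\lambda t_n)$. Hence
$$|\log\ell+t_n|\le\sqrt{t_n/\lambda}+C\log t_n,\tag{4.4}$$
and the same holds for $\ell'$ and $t_{n-1}$. In the first case of (P2), the ratio $\ell'/\ell$ is exponentially small in $t_n$. In the second it equals $1/\log(1/|\xi_{j_n}|)$. In both cases, using (4.3),
$$|\xi|\le C\ell'\le C\ell/t_n.\tag{4.5}$$

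The line of the update is parallel to a line of $\Lambda_n$ and within $|\xi|$ of it. That line meets $\bar R$ in only four points. By compactness, the section through $x$ lies in the neighbourhoods of these points where (4.3) applies.

Near the two points of $Z_{n-1}$, the section has total length at most $C\ell'$. One of the two points of $Z_n$ has $\nu\cdot\xi<0$, and near it the section is empty. Near the other, (4.3) and (4.5) show that the section contains all points whose offset in co-ordinate $i_n$ has modulus at most $c\ell$, and none for which it exceeds $C\ell$.

The update therefore lands in this last piece with probability at least $1-C/t_n$. By (4.4), $C\ell\le e^{-t_n+\sqrt{t_n}}$. The probability of landing there with an offset of modulus less than $e^{-t_n-\sqrt{t_n}}$ is at most
$$Ce^{-t_n-\sqrt{t_n}}/\ell\le Ct_n^C\exp\{-(1-\lambda^{-1/2})\sqrt{t_n}\}\le C/t_n.$$
The other offsets are unchanged, so in all remaining cases $X_n\in S_n$. $\square$

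*Theorem 2.* For every $p\ge3$, $0<\alpha\le1$ and every schedule, there is a $C^{1,\alpha}$ region $R$ with the following property, where $\pi$ is uniform on $R$. For all large $\beta$ there is a box $B\subset R$, with $\pi(B)\ge1/\beta$ and centre at distance at least $1/\beta$ from $\partial R$, such that every initial law on $B$ satisfies
$$\|\mu_n-\pi\|_1\ge2-C\lambda^{\,r(n)-T(\beta)},\qquad n\ge1.$$
For the cyclic schedule and $\alpha=1$, the region can be chosen to be algebraic.

*Proof.* Take $R$ from lemma 4 and $z=V_0+(1,\dots,1)$, so that $\nu_z=e_{j_0}$. Let $B$ consist of the points $z+\xi$ with
$$e^{-\lambda t_0}\le\xi_{j_0}\le2e^{-\lambda t_0},\qquad t^{-1}e^{-t_{n'}}\le\xi_j\le2t^{-1}e^{-t_{n'}}\quad(j\ne j_0),$$
where $n'$ is the last time up to 0 at which $j$ is updated. On this box $|\xi|\le Ce^{-t_0}/t$, whereas $\Psi_0(\xi_{j_0})\ge e^{-t_0}$. For large $t$, (4.3) and (P1) give $B\subset S_0$. Every side of $B$ is at least $e^{-Ct}$. The requirements on $B$ are thus met by taking $t$ to be a sufficiently small fixed multiple of $\log\beta$.

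If $t_n$ exceeds the constant in lemma 5, then
$$\mu_n(S_n)\ge1-\sum_{l=1}^nC/t_l\ge1-C/t_n,\qquad\pi(S_n)\le Ce^{-t_n/2}.$$
Hence $\|\mu_n-\pi\|_1\ge2-C/t_n$. For smaller $t_n$ this inequality is trivial, after increasing $C$. Finally $t_n\ge c\lambda^{T(\beta)-r(n)}$. $\square$

The uniform law on $B$ is at most $\beta\pi$, so both theorems apply to it. Its distance from stationarity stays near 2 until shortly before round $T(\beta)$, and falls to near 0 within a number of updates which does not grow with $\beta$. Starting at the centre of $B$ shows likewise that corollary 1 is sharp for the cyclic sampler.

*Corollary 2.* For every $p\ge3$ there is an algebraic region $R$, with uniform density $\pi$, on which the following hold.

(a) The sampler with order $1,\dots,p$ is not uniformly ergodic.

(b) Let $f_n$ be the density after $n$ sweeps in the order $p,\dots,1$. For almost every starting value, $\|f_n-\pi\|_\infty\ge1/\mathrm{vol}(R)$ for all $n\ge1$.

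*Proof.* Part (a) follows from theorem 2 by letting $\beta\to\infty$.

For (b), fix $n$. Each single update is reversible and $\pi$ is constant, so the reversed sampler started at $\theta$ has density $f_n(\phi)=K^{(n)}(\phi,\theta)$. The average of $f_n$ over $B$ is therefore $g_\beta(\theta)$, where $g_\beta$ is the density of the forward sampler after $n$ sweeps from the uniform law on $B$.

By theorem 2, $\int\min(g_\beta,\pi)\to0$ as $\beta\to\infty$. Hence $g_\beta\to0$ almost everywhere along a subsequence. For almost every $\theta$, the essential infimum of $f_n$ on $R$ is therefore 0. Take the union of the exceptional null sets over $n$. $\square$

*Remark 2.* In this example $\pi$ is constant on its compact support and all states communicate. By lemma 1(b), in either order, an iterate of the kernel is positive on $R\times R$. These properties and an analytic boundary therefore give neither the uniform $L^1$ convergence nor the $L^\infty$ convergence which Roberts and Polson (1994) obtain under their kernel conditions.

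#### 4.1. Example

Consider regions with $C^{1,1}$ boundary. Every round of the cyclic schedule has $p-2$ updates, so its worst case burn-in is
$$(p-2)\log_2\log\beta+O(1)$$
updates. No round of any schedule is shorter, so no periodic schedule has a smaller worst case coefficient.

The forward–backward schedule repeats $1,\dots,p,p-1,\dots,2$. Here $n_r=r(p-1)$ for $r\ge1$, and the worst case burn-in is
$$(p-1)\log_2\log\beta+O(1)$$
updates. In three dimensions, making the scan reversible in this way doubles the leading term.

### 5. CONCLUSION

For Lipschitz densities bounded away from zero on $C^{1,\alpha}$ regions in dimension $p\ge3$, the worst case burn-in of a periodic Gibbs sampler is $\log_{1+\alpha}\log\beta+O(1)$ rounds. The smoothness of the boundary determines the base of the outer logarithm, and the schedule enters the leading term only through the lengths of its rounds.

The additive constants depend on the region, and we have not estimated them. The extremal regions are non-convex and rely on exact tangencies. We have not decided whether the lower bound can be attained by an infinitely differentiable boundary for every schedule, or how far corollary 1 extends beyond algebraic regions.
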